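\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\SL}{\mathrm{SL}(3)}
\newcommand{\gsl}{\mathfrak{sl}(3)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A Sharp Small-Noise Efficiency Bound for Equivariant Homography Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature-based observers on the Special Linear group use an equivariant innovation in order to obtain autonomous error dynamics. This paper determines what that choice costs under Gaussian pixel noise of small level $\sigma$, for memoryless innovations of bounded gain that average over many frames. If such an observer keeps its bias of order $o(\sigma^2)$ throughout the run, for all homographies and noise covariances near a nominal scenario, then its efficiency in that scenario is at most $\pi/4$ of that of the Kalman filter. An observer that uses only the directions of the residuals attains the bound, and a non-equivariant observer suffers no loss. For innovations that are sums over features and must tolerate the loss of one feature, we also determine the order of the bias needed to exceed $\pi/4$. It changes at the efficiencies $8/9, 64/75,\dots$, the partial products of Wallis' formula.
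\end{abstract}

\section{Introduction}

A camera that watches a planar scene delivers a long sequence of noisy images of the same points. A recursive homography estimator is expected to combine these images so that the noise averages out, and to waste little of the information that they contain.

Hua, Trumpf, Hamel, Mahony and Morin \cite{Hua16}, following \cite{Hamel11}, designed an observer on $\SL$ that is driven directly by point correspondences. It rests on a general principle \cite{Mahony13}: when the innovation is equivariant, the noise-free error dynamics do not depend on the trajectory. The design was later extended to conics \cite{Hua17} and lines \cite{Hua20}. The stability theorems of \cite{Hua16} are deterministic, and robustness to pixel noise is attributed there to the low-pass behaviour of the observer. More recent work uses Kalman-type filters \cite{Bouazza23,Bernal23}, and \cite{Bernal23} reports smaller simulated errors than those of the constant-gain observer. Such comparisons do not show whether a better equivariant innovation could close the gap. In batch estimation it is known that the bias of second order in the noise can be removed from homography estimates \cite{Kanatani13}.

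We show that the gap cannot be closed without such a bias. An equivariant innovation sees the measurements only after they have been warped to the reference image. The warp preserves lines but not midpoints, so it skews the noise by an amount that depends on the unknown perspective. The direction of a residual remains symmetrically distributed, while any use of its length produces a bias. We make this precise in three ways.
\begin{enumerate}
\item At any fixed level of Gaussian noise, a bounded single-feature innovation with zero mean for all homographies near a nominal one depends, on the hemisphere in front of the camera, only on the direction of the residual (Theorem~\ref{th:exact}).
\item In the limit of small noise and many frames, a memoryless equivariant innovation of bounded gain, with no second-order bias at any time on a neighbourhood of the nominal homography and covariances, has efficiency at most $\pi/4$ (Theorem~\ref{th:main}). The innovation may be discontinuous, may couple the features, and may change from frame to frame. The constant is attained, and it becomes $1$ if equivariance is dropped (Proposition~\ref{pr:sharp}).
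\item In the same limit, suppose that the innovation is a sum over features, one of which may be occluded. Then the obstruction persists when the covariances are known exactly. Put
\begin{equation}\label{eq:W}
W_k:=\prod_{j=1}^k\frac{2j(2j+2)}{(2j+1)^2},\qquad W_0=1,\quad W_1=\frac89,\quad W_2=\frac{64}{75},\quad W_k\downarrow\frac\pi4 .
\end{equation}
For an efficiency strictly between $W_{k+1}$ and $W_k$, and a sufficiently large fixed gain bound, the least worst-case bias on a small ball of homographies of radius $\rho$ is of order $\sigma^2\rho^{k+1}$ (Theorem~\ref{th:stairs}).
\end{enumerate}

Several ingredients come from statistics. The number $\pi/4$ is the Gaussian efficiency of the planar spatial median \cite{Brown83}, and the optimal observer below is a recursive form of that estimator. Equivariance of multivariate medians is surveyed in \cite{Welk19}, and filters driven by signs of innovations appear in \cite{Ribeiro06}. Bounding the variance of an estimating function by projecting the score is a classical method \cite{Godambe60,Amari97}, and higher-order projections are used in \cite{Waterman96}. A different statistical cost of equivariance, for robust mean estimation in high dimension, is proved in \cite{Chen23}. The contribution here is that projective equivariance forces the efficiency of the median although the noise is Gaussian, together with the trade-off above that efficiency. We know of no earlier lower bound of this kind for homography observers.

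Section~\ref{sec:prelim} sets up the measurement model. Section~\ref{sec:zero} treats a fixed noise level. The efficiency bound and the matching observers are given in Section~\ref{sec:bound}, occlusion is studied in Section~\ref{sec:occ}, and Section~\ref{sec:concl} concludes.

\section{Preliminary material}\label{sec:prelim}

We write $[v]:=v/|v|$, with $[0]:=0$, and $\iota v:=(v,0)\in\R^3$ for $v\in\R^2$. Matrices carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A star denotes an adjoint and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. All innovations are Borel functions.

\subsection{Camera projections and pixel noise}

\begin{assumption}
The reference directions are $\mathring p_i=[\bar x_i]$, where $\bar x_i=(x_i,1)$ and $x_1,\dots,x_n\in\R^2$ are distinct. They are consistent in the sense of \cite{Hua16}: among the $x_i$ there are four of which no three are collinear.
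\end{assumption}

A homography $H\in\SL$ is \emph{admissible} if $H^{-1}\bar x_i=d_i\,(y_i(H),1)$ with $d_i>0$ for every $i$. In frame $m$ the camera measures
\begin{equation}\label{eq:meas}
\tilde y_{i,m}=y_i(H)+\sigma\zeta_{i,m},\qquad p_{i,m}=[(\tilde y_{i,m},1)],\qquad \zeta_{i,m}\sim\mathcal N(0,\Sigma_i),
\end{equation}
with noise independent across features and frames and $\Sigma_i\succ0$. We call $\theta=(H,\Sigma_1,\dots,\Sigma_n)$ a \emph{scenario}. The camera is at rest and its zero velocity is known, so all errors studied below are caused by pixel noise and initialisation. The nominal scenario is $\theta_0=(I,\Sigma_1^0,\dots,\Sigma_n^0)$, and $\Theta_*$ is a fixed small compact neighbourhood of $\theta_0$.

Let $\Lambda_i:=(\Sigma_i^0)^{-1/2}$ and $B_i:=(I_2\ \ {-x_i})\in\R^{2\times3}$, and define
\[
L_iX:=\Lambda_iB_iX\bar x_i\quad(X\in\R^{3\times3}),\qquad J:=\sum_{i=1}^nL_i^*L_i .
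\]
Since $L_iI=0$, the adjoint $L_i^*$ takes values in $\gsl$. If $L_iX=0$ for all $i$, then every $\bar x_i$ is an eigenvector of $X$. Among the four consistent vectors, one is a combination of the other three with nonzero coefficients, so their eigenvalues agree and $X$ is scalar. Hence $J$ is positive definite on $\gsl$. The Fisher information of one frame at $\theta_0$ is $J/\sigma^2$.

\subsection{Equivariant observers}

An innovation $\Delta(\hat H,p)\in\gsl$ is \emph{equivariant} if it is unchanged under $(\hat H,p_i)\mapsto(\hat HQ,[Q^{-1}p_i])$ for all $Q\in\SL$. Taking $Q=\hat H^{-1}$ shows that this holds exactly when $\Delta$ is a function of the output errors $e_i=[\hat Hp_i]\in\mathbb S^2$. With $N$ frames in a unit time interval, the sampled observer and its error $E_m=\hat H_mH^{-1}$ satisfy
\begin{equation}\label{eq:obs}
\hat H_{m+1}=\exp\big(-\Delta_m(e_m)/N\big)\hat H_m,\qquad E_{m+1}=\exp\big(-\Delta_m(e_m)/N\big)E_m,\qquad 0\le m<N .
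\end{equation}
Here $e_{i,m}=[E_mq_{i,m}]$, where $q_{i,m}:=[Hp_{i,m}]$ is the output error of a perfect estimate. Each $\Delta_m$ is a deterministic function of the current output errors, which is what we mean by \emph{memoryless}. The innovation of \cite{Hua16} is
\begin{equation}\label{eq:hua}
\Delta(e)=-\sum_{i=1}^nk_i(I-e_ie_i^\top)\mathring p_ie_i^\top,\qquad k_i>0 .
\end{equation}

Taking $I$ as the nominal homography loses no generality. Any nominal $H_0$ that keeps the features in front of the camera is reduced to $I$ by multiplying $H$, $\hat H$ and $\mathring p_i$ on the left by $H_0^{-1}$. This conjugates $E$ and $\Delta$ by $H_0^{-1}$ and preserves equivariance.

\subsection{Output errors under perspective}

Define the $3\times3$ matrix $F_i:=(\sigma\iota\Lambda_i^{-1}\ \ \bar x_i)$, so that $F_i^{-1}v=(\sigma^{-1}\Lambda_iB_iv,\,v_3)$. We omit the frame index when it plays no role. From \eqref{eq:meas},
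\begin{equation}\label{eq:q0}
q_i=[\bar x_i+\sigma d_iH\iota\zeta_i].
\end{equation}
For $H$ near $I$, write $H\iota\zeta=(A\zeta,\lambda^\top A\zeta)$ with $A$ invertible and $\lambda\in\R^2$, and put $z_i:=d_i\Lambda_i(I_2-x_i\lambda^\top)A\zeta_i$. Applying $F_i^{-1}$ to the vector in \eqref{eq:q0} gives
\begin{equation}\label{eq:q}
q_i=[F_i(z_i,\,1+\sigma w_i^\top z_i)],\qquad z_i\sim\mathcal N(0,S_i),\qquad w_i=\frac{\Lambda_i^{-1}\lambda}{1-\lambda^\top x_i}.
\end{equation}
The parameters $(w_i,S_i)$ depend smoothly on $\theta$, do not depend on $\sigma$, and equal $(0,I_2)$ at $\theta_0$. Two families of scenarios will be used.

\begin{itemize}
\item[(S1)] Take $H=\left(\begin{smallmatrix}I_2&0\\ \lambda^\top&1\end{smallmatrix}\right)$ and adjust the $\Sigma_i$. This realises, within any given neighbourhood of $\theta_0$, all sufficiently small $\lambda$ together with all $S_1,\dots,S_n$ sufficiently close to $I_2$.
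\item[(S2)] Keep the nominal covariances and fix $i$. With $\tilde F_i:=(\iota\Lambda_i^{-1}\ \ \bar x_i)$, let $H$ be the multiple of
\[
\tilde F_i\begin{pmatrix}S^{1/2}&0\\ w^\top S^{1/2}&1\end{pmatrix}\tilde F_i^{-1}
\]
with unit determinant. Then $y_i(H)=x_i$ and $q_i=[H\tilde F_i(\sigma\Lambda_i\zeta_i,1)]$. Thus any $(w_i,S_i)=(w,S)$ near $(0,I_2)$ is realised, with $|H-I|=O(|w|+|S-I_2|)$.
\end{itemize}

\section{Innovations with zero mean}\label{sec:zero}

In this section $\sigma>0$ is fixed. The \emph{residual direction} of feature $i$ is $\omega_i(e):=[\Lambda_iB_ie]$, and the \emph{front hemisphere} is the part of $\mathbb S^2$ with positive third coordinate.

\begin{theorem}\label{th:exact}
Let $\delta:\mathbb S^2\to\gsl$ be bounded and fix $i$. Assume that, with the nominal covariances, $\Ex\,\delta(q_i)=0$ for every $H$ near $I$. Then $\delta$ is an odd function of $\omega_i$ almost everywhere on the front hemisphere. If $\delta$ is also continuous at $\mathring p_i$, it vanishes almost everywhere on that hemisphere.
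\end{theorem}

\begin{proof}
Put $\delta_w(z):=\delta([F_i(z,1+\sigma w^\top z)])$. By (S2), for each small $w$,
\[
\int_{\R^2}\delta_w(z)\exp\big(-\tfrac12\langle S^{-1},zz^\top\rangle\big)\,dz=0
\]
for all $S$ near $I_2$. By uniqueness of the Laplace transform, the image of $\delta_w(z)e^{-|z|^2/2}dz$ under $z\mapsto zz^\top$ is zero. Since $zz^\top$ determines $z$ up to sign, $\delta_w(z)+\delta_w(-z)=0$ almost everywhere.

Use the coordinates $(\omega,s)\in\mathbb S^1\times\R\mapsto[F_i(\omega,s)]$. In these coordinates $\omega_i=\omega$ and the front hemisphere is $\{s>0\}$, apart from $\mathring p_i$. Setting $z=\omega/s$ gives
\[
\delta(\omega,s+\sigma w^\top\omega)=-\delta(-\omega,s-\sigma w^\top\omega).
\]
By Fubini's theorem there is $\epsilon>0$ such that, for almost every $\omega$, we have $\delta(\omega,s_1)=-\delta(-\omega,s_2)$ for almost all $s_1,s_2>0$ with $|s_1-s_2|<\epsilon$. So $\delta(\omega,\cdot)$ is essentially constant on each interval of length $\epsilon$, and therefore on $(0,\infty)$. The constant is odd in $\omega$. If $\delta$ is continuous at $\mathring p_i$, letting $s\to\infty$ shows that the constant is independent of $\omega$, so it is zero.
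\end{proof}

Directions alone do suffice to identify the homography. The next proof adapts the trace argument of \cite[Th.~1]{Hua16}.

\begin{proposition}\label{pr:sign}
Let $H$ be admissible and let $\bar\Delta(E):=\Ex\sum_iL_i^*\omega_i([Eq_i])$.
\begin{itemize}
\item[(a)] Let each $\zeta_i$ have any centrally symmetric law whose support contains $0$. Then $I$ is the only zero of $\bar\Delta$ on $\SL$.
\item[(b)] For Gaussian noise and any positive definite operator $K$ on $\gsl$, the identity is a locally exponentially stable equilibrium of the averaged dynamics $\dot E=-(K\bar\Delta(E))E$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:q0}, $\omega_i([Eq_i])=[\alpha_i+\nu_i]$, where $\alpha_i=L_iE$ and $\nu_i=\sigma d_i\Lambda_iB_iEH\iota\zeta_i$ is symmetric. At $E=I$ all $\alpha_i$ vanish, so $\bar\Delta(I)=0$. In general,
\[
\langle E,\bar\Delta(E)\rangle=\frac12\sum_i\Ex\,\alpha_i^\top\big([\nu_i+\alpha_i]-[\nu_i-\alpha_i]\big).
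\]
Each integrand is nonnegative, because $[\cdot]$ is a subgradient of the norm, and is positive when $|\nu_i|<|\alpha_i|$. Hence $\bar\Delta(E)=0$ forces $\alpha_i=0$ for all $i$. Then $E$ is scalar, and $\det E=1$ gives $E=I$.

For (b), $B_iH\iota$ is invertible because $d_i\ne0$. Near $E=I$ the mean of $[\alpha_i+\nu_i]$ is therefore a smooth function of $\alpha_i$ and $\Cov\nu_i$, and it vanishes when $\alpha_i=0$. Its derivative in $\alpha_i$ there is $\Omega_i=\Ex([\nu_i]\nu_i^\top)(\Cov\nu_i)^{-1}$. In an orthonormal eigenbasis of $\Cov\nu_i$ both factors are diagonal and positive. The linearised dynamics are given by $-K\sum_iL_i^*\Omega_iL_i$, which is Hurwitz.
\end{proof}

\section{Efficiency bound for equivariant observers on $\SL$}\label{sec:bound}

We now allow innovations that couple the features and whose mean need not vanish.

\subsection{Bias and variance}

\begin{definition}
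A \emph{family} is a sequence of observers \eqref{eq:obs}, with $\sigma\to0$ and $N\sigma\to\infty$, whose innovations obey a common gain bound
\begin{equation}\label{eq:gain}
|\Delta_m(e)|\le M\Big(\sigma+\sum_i|e_i-\mathring p_i|\Big).
\end{equation}
Subject to \eqref{eq:gain}, $\Delta_m$ may depend arbitrarily on $m$, $N$ and $\sigma$. All limits are taken along the sequence.
\end{definition}

The bound \eqref{eq:gain} holds for every fixed Lipschitz innovation that vanishes at $\mathring p$, including \eqref{eq:hua}.

\begin{definition}
Start the observer at $E_0=I$ in scenario $\theta$. The \emph{second-order bias} is
\[
\B(\theta):=\limsup\ \sigma^{-2}\max_{m\le N}|\Ex_\theta E_m-I| .
\]
\end{definition}

To measure variance, fix a bounded random element $\xi$ of $\gsl$ with mean zero and covariance $P_0\succ0$, independent of the noise. Start the observer in scenario $\theta_0$ at $E_0=\exp(\sigma\xi/\sqrt N)$, so that the initial estimate and the images carry comparable information. For $a\in\gsl$ and $\eta\ge0$, put
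\[
V(a):=\frac N{\sigma^2}\Var\langle a,E_N\rangle,\qquad P_\eta:=(P_0^{-1}+\eta J)^{-1}.
\]
The Kalman filter for the linearised problem has normalised final covariance $P_1$, and $P_\eta$ if it receives only a fraction $\eta$ of the frames. Accordingly, a family has \emph{efficiency at least $\eta$} if $\limsup V(a)\le\langle a,P_\eta a\rangle$ for all $a$.

Below, $C$ and $c$ are positive constants. They may depend on $M$, the features, $\Theta_*$, the law of $\xi$ and the integer $k$ where it occurs, but not otherwise on the family.

\subsection{Error dynamics}

Call a function $\psi$ on $(\mathbb S^2)^n$, possibly depending on $\sigma$, \emph{moderate} if $|\psi(e)|\le C(1+\sigma^{-1}\sum_i|e_i-\mathring p_i|)^2$. Write $\Ex_{Y,w,S}$ for expectation under
\[
e_i=[(I+\sigma Y)F_i(z_i,1+\sigma w_i^\top z_i)],\qquad z_i\sim\mathcal N(0,S_i)\ \text{independent},
\]
and abbreviate $\Ex_{0,0,I}$ to $\Ex_0$. The inequality $|[u]-[v]|\le2|u-v|/|v|$ gives, for bounded $w$,
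\begin{equation}\label{eq:growth}
|e_i-\mathring p_i|\le C\sigma(1+|Y|)(1+|z_i|).
\end{equation}

\begin{lemma}\label{le:smooth}
Let $\psi$ be moderate and let $(Y,w,S)$ range over a fixed compact set on which $S_i\succ0$. For small $\sigma$, the first two derivatives of $\Ex_{Y,w,S}\psi$ in $Y$ are bounded uniformly in $\sigma$. Moreover,
\begin{align}
D_Y\Ex_{Y,0,I}\psi\big|_{Y=0}\,X&=\Ex_0\Big(\psi\sum_iz_i^\top L_iX\Big)+O(\sigma|X|),\label{eq:dY}\\
\Ex_{0,w,S}\psi-\Ex_{0,0,S}\psi&=\sigma\sum_iw_i^\top\beta_i(\psi,S)+O(\sigma^2),\label{eq:dw}
\end{align}
where $\beta_i(\psi,S):=\Ex_{0,0,S}\big(\psi\,(3-z_i^\top S_i^{-1}z_i)z_i\big)$.
\end{lemma}

\begin{proof}
Let $u$ be a standard Gaussian vector in $\R^2$ with density $\varphi$, let $R$ be a polynomial, and let $\phi$ be bounded on $\mathbb S^2$. The image of $R\varphi\,du$ under $u\mapsto[(u,1)]$ has a smooth density on the whole sphere, since all its derivatives vanish at the equator. In the coordinate $u$, a matrix $\Xi=\left(\begin{smallmatrix}\Xi_1&b\\ \ell^\top&d\end{smallmatrix}\right)$ generates the vector field $\mathcal V(u)=\Xi_1u+b-(\ell^\top u+d)u$. Differentiating the transported density gives, for invertible $G$,
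\begin{equation}\label{eq:parts}
\frac d{dt}\Big|_{t=0}\Ex\big(\phi([Ge^{t\Xi}(u,1)])R\big)=\Ex\big(\phi([G(u,1)])\,(R\,u^\top\mathcal V-\operatorname{div}(R\mathcal V))\big).
\end{equation}
The new factor is again a polynomial, so \eqref{eq:parts} can be iterated and applied to each feature. By the Cauchy--Schwarz inequality, the first two derivatives of $\Ex\,\phi([G_1(u_1,1)],\dots,[G_n(u_n,1)])$ in the $G_i$ are bounded by a constant times the $L^2$ norm of the integrand. This holds uniformly on compact sets of invertible matrices.

In our case $[F_i^{-1}e_i]=[G_i(u_i,1)]$ with
\[
G_i=(I+\sigma F_i^{-1}YF_i)\begin{pmatrix}I_2&0\\ \sigma w_i^\top&1\end{pmatrix}\begin{pmatrix}S_i^{1/2}&0\\0&1\end{pmatrix},\qquad
\sigma F_i^{-1}YF_i=\begin{pmatrix}0&L_iY\\0&0\end{pmatrix}+O(\sigma|Y|).
\]
These matrices are affine in $Y$ and stay in a compact set of invertible matrices. The $L^2$ norm of $\psi$ is bounded by \eqref{eq:growth}. This proves the derivative bounds, and \eqref{eq:parts} with constant $\mathcal V=L_iX$ gives \eqref{eq:dY}. For \eqref{eq:dw}, replace $\sigma w_i$ by $tw_i$ and apply Taylor's formula on $0\le t\le\sigma$, where \eqref{eq:growth} remains valid. In the coordinate $z_i$ the vector field is $-(w_i^\top z_i)z_i$, which produces the factor $(w_i^\top z_i)(3-z_i^\top S_i^{-1}z_i)$.
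\end{proof}

For a family and $a\in\gsl$, define
\begin{gather}
s(\theta):=\max_{l\le N}\Big|\frac1{N\sigma}\sum_{m<l}\Ex_\theta\Delta_m(q)\Big|,\qquad
A_mX:=\frac1\sigma\Ex_0\Big(\Delta_m\sum_iz_i^\top L_iX\Big),\nonumber\\
a_N:=a,\qquad a_m:=a_{m+1}-\tfrac1NA_m^*a_{m+1}.\label{eq:adj}
\end{gather}
The operators $A_m$ are uniformly bounded, annihilate $I$, and take values in $\gsl$.

\begin{lemma}\label{le:dyn}
For every $\theta\in\Theta_*$, with $E_0=I$,
\begin{equation}\label{eq:bias}
c\limsup\frac{s(\theta)}\sigma\le\B(\theta)\le C\limsup\frac{s(\theta)}\sigma,\qquad
\max_m\|E_m-I\|_2\le C\sigma\big(s(\theta)+N^{-1/2}\big).
\end{equation}
If $\B(\theta_0)<\infty$, then
\begin{equation}\label{eq:var}
V(a)=\langle a_0,P_0a_0\rangle+\frac1N\sum_{m<N}\Var_0\langle a_{m+1},\Delta_m/\sigma\rangle+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The innovations are bounded, so $|E_m|\le C$. The scaled error $Y_m=(E_m-I)/\sigma$ satisfies $Y_{m+1}=Y_m-\Psi_m(Y_m,q_m)/N$, where
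\[
\Psi_m(Y,q):=\frac N\sigma\big(I-\exp(-\Delta_m(e)/N)\big)(I+\sigma Y),\qquad e_i=[(I+\sigma Y)q_i].
\]
Let $h_m(Y)$ and $Q_m(Y)$ be the mean and covariance of $\Psi_m(Y,q)$. By \eqref{eq:gain}, \eqref{eq:growth} and Lemma~\ref{le:smooth}:
\begin{itemize}
\item[(P1)] $\|\Psi_m(Y,q)\|_4\le C(1+|Y|)$ when $\sigma Y$ is bounded and $I+\sigma Y$ is invertible, and $\|\Psi_m(0,q)-\Delta_m(q)/\sigma\|_2\le C\sigma/N$.
\item[(P2)] On each fixed ball, $h_m$ and $Q_m$ have two uniformly bounded derivatives for small $\sigma$.
\end{itemize}

Define $\bar Y_0=0$ and $\bar Y_{m+1}=\bar Y_m-h_m(\bar Y_m)/N$. By (P1) and Gronwall's inequality, $|\bar Y_m|$ and $\|Y_m\|_4$ are bounded, for either choice of $E_0$. Put $Z_m=Y_m-\bar Y_m$. Using (P2) when $|Z_m|\le1$ and (P1) otherwise,
\begin{gather*}
|h_m(Y_m)-h_m(\bar Y_m)|\le C|Z_m|,\qquad |Q_m(Y_m)-Q_m(\bar Y_m)|\le C(|Z_m|+|Z_m|^2),\\
|h_m(Y_m)-h_m(\bar Y_m)-Dh_m(\bar Y_m)Z_m|\le C|Z_m|^2 .
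\end{gather*}
The variables $\mu_m=\Psi_m(Y_m,q_m)-h_m(Y_m)$ are martingale differences with bounded $L^4$ norms. Burkholder's inequality \cite[Th.~2.10]{Hall80} implies $\|\sum_{m<l}\mu_m\|_4\le C(\sum_{m<l}\|\mu_m\|_4^2)^{1/2}\le C\sqrt N$. Gronwall's inequality then gives $\|Z_m\|_4\le CN^{-1/2}$, and hence
\begin{equation}\label{eq:lin}
Z_{m+1}=Z_m-\tfrac1NDh_m(\bar Y_m)Z_m-\tfrac1N\mu_m+O_{L^2}(N^{-2}).
\end{equation}

Let $E_0=I$. Taking expectations in \eqref{eq:lin} yields $\max_m|\Ex Z_m|\le C/N=o(\sigma)$. Thus $\B(\theta)=\limsup\sigma^{-1}\max_m|\bar Y_m|$. Also,
\[
\Big|\bar Y_l+\frac1{N\sigma}\sum_{m<l}\Ex_\theta\Delta_m(q)\Big|\le\frac CN\sum_{m<l}|\bar Y_m|+\frac{C\sigma}N .
\]
So each of $s(\theta)$ and $\max_m|\bar Y_m|$ is at most $C$ times the other plus $C\sigma/N$, where one direction uses Gronwall's inequality. This proves \eqref{eq:bias}.

Now take $\theta=\theta_0$ and the random initial condition, so that $Z_0=\xi/\sqrt N+O(1/N)$. If $\B(\theta_0)<\infty$ then $\max_m|\bar Y_m|\to0$. By (P2) and \eqref{eq:dY}, $Dh_m(\bar Y_m)=A_m+o(1)$ uniformly in $m$. Solving \eqref{eq:lin} gives
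\[
\sqrt N\langle a,Z_N\rangle=\langle\tilde a_0,\xi\rangle-\frac1{\sqrt N}\sum_m\langle\tilde a_{m+1},\mu_m\rangle+o_{L^2}(1),
\]
with deterministic coefficients $\tilde a_m=a_m+o(1)$. The displayed random terms are uncorrelated, and $\Cov\mu_m=\Ex\,Q_m(Y_m)=\Cov_0(\Delta_m/\sigma)+o(1)$ uniformly in $m$. This proves \eqref{eq:var}.
\end{proof}

\subsection{Information in the length of a residual}

Let $r$ have the Rayleigh density $re^{-r^2/2}$ on $(0,\infty)$. For a scalar or vector function $g$ of polynomial growth, define
\[
T_g(\tau):=\int_0^\infty g(r)(3-\tau r^2)r^2e^{-\tau r^2/2}dr=\int_0^\infty g(r)\,\partial_r\big(r^3e^{-\tau r^2/2}\big)dr .
\]
Differentiating the second expression in $\tau$ gives
\begin{equation}\label{eq:T}
T_g^{(j)}(1)=(-\tfrac12)^j\,\Ex\big(g(r)R_j(r)\big),\qquad R_j(r):=(2j+3)r^{2j+1}-r^{2j+3}.
\end{equation}
Since $T_1\equiv0$, each $R_j$ has mean zero.

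\begin{lemma}\label{le:wallis}
Let $f_k$ be the component of the function $r$ orthogonal to $R_0,\dots,R_{k-1}$ in $L^2$ of the Rayleigh law. Then $\Ex f_k^2=\Ex(rf_k)=2W_k$.
\end{lemma}

\begin{proof}
Let $\mathcal P_k$ be the space of odd polynomials of degree at most $2k+1$, and let $u_k$ be the orthogonal projection of the constant $1$ onto it. The $R_j$ with $j<k$ span the hyperplane of elements of $\mathcal P_k$ with mean zero, and $u_k$ is normal to that hyperplane. So $f_k$ is the projection of $r$ onto $u_k$, and
\[
\Ex f_k^2=\frac{(\Ex r)^2}{\Ex u_k^2}=\frac{\pi/2}{\Ex u_k^2}.
\]
Put $\Pi_j(r)=r\,\mathcal L_j^{(1)}(r^2/2)$, where $\mathcal L^{(1)}_j$ is the Laguerre polynomial. Since $r^2/2$ is exponentially distributed, $\Pi_0,\dots,\Pi_k$ is an orthogonal basis of $\mathcal P_k$ with $\Ex\Pi_j^2=2(j+1)$. The generating function $\sum_j\mathcal L_j^{(1)}(t)x^j=(1-x)^{-2}e^{-tx/(1-x)}$ gives $\sum_jx^j\Ex\Pi_j=\sqrt{\pi/2}\,(1-x)^{-1/2}$. Therefore
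\[
\Ex u_k^2=\frac\pi4\sum_{j=0}^k\gamma_j,\qquad \gamma_j:=\frac1{(j+1)16^j}\binom{2j}j^2 .
\]
We have $\gamma_0=1$ and $4j(j+1)\gamma_j=(2j-1)^2\gamma_{j-1}$. Induction gives $\sum_{j\le k}\gamma_j=(2k+1)^2\gamma_k=1/W_k$, and the result follows.
\end{proof}

We next reduce a whole run of the observer to one function. Assume $\B(\theta_0)<\infty$, fix $a\in\gsl$ with $|a|=1$, and set
\begin{equation}\label{eq:psi}
\psi(e):=\frac1{N\sigma}\sum_{m<N}\langle a_{m+1},\Delta_m(e)\rangle .
\end{equation}
The sequence $(a_m)$ is bounded and has bounded total variation. Thus $\psi$ is moderate, and summation by parts gives $|\Ex_\theta\psi(q)|\le Cs(\theta)$. By \eqref{eq:bias},
\begin{equation}\label{eq:psibias}
\limsup\sigma^{-1}|\Ex_\theta\psi(q)|\le C\B(\theta)\qquad(\theta\in\Theta_*).
\end{equation}

On the front hemispheres, regard $\psi$ as a function of $z\in\R^{2n}$ through $e_i=[F_i(z_i,1)]$. Then $|\psi|\le C(1+|z|)^2$. Pass to a subsequence along which $V(a)$ tends to its lower limit and $\psi/(1+|z|)^2$ converges weak-$*$ in $L^\infty$, say to $\psi_\infty/(1+|z|)^2$. Integrals against a polynomial times a Gaussian converge. In particular $\beta_i(\psi,S)\to\beta_i(\psi_\infty,S)$.

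Write $z_i=r_i\omega_i$ in polar form and put $g_i(r):=\Ex_0(\psi_\infty\omega_i\mid r_i=r)$, so that $|g_i(r)|\le C(1+r)^2$. Let $S^{i,\tau}$ be the tuple with $S_i=I_2/\tau$ and all other entries $I_2$. Under this choice $r_i$ has density $\tau re^{-\tau r^2/2}$, so
\begin{equation}\label{eq:betaT}
\beta_i(\psi_\infty,S^{i,\tau})=\tau\,T_{g_i}(\tau).
\end{equation}

\begin{lemma}\label{le:key}
For $k\ge1$, let $\varepsilon_k:=\max_{i\le n,\ 0\le j<k}|T_{g_i}^{(j)}(1)|$. Then
\[
\liminf V(a)\ge\langle a,P_{W_k}a\rangle-C\varepsilon_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:adj} and \eqref{eq:psi},
\[
\sum_iL_i^*\Ex_0(\psi z_i)=\frac1N\sum_mA_m^*a_{m+1}=a-a_0 .
\]
Along the subsequence this converges to $v:=\sum_iL_i^*\Ex_0(\psi_\infty z_i)$, and $|v|\le C$. Variance is convex, so the average in \eqref{eq:var} is at least $\Var_0\psi$. By \eqref{eq:psibias}, $\Ex_0\psi\to0$. Weak lower semicontinuity of the $L^2$ norm now gives
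\[
\liminf V(a)\ge\langle a-v,P_0(a-v)\rangle+\Ex_0\psi_\infty^2 .
\]
Let $X=J^{-1}v$ and $\chi=\sum_if_k(r_i)\,\omega_i^\top L_iX$. The summands are independent and centred, and $\Ex_0\omega_i\omega_i^\top=I_2/2$. Lemma~\ref{le:wallis} gives $\Ex_0\chi^2=W_k\langle v,J^{-1}v\rangle$. Since $r-f_k$ is a fixed combination of $R_0,\dots,R_{k-1}$, \eqref{eq:T} gives $\Ex_0(\psi_\infty\chi)=\langle v,J^{-1}v\rangle+O(\varepsilon_k)$. Expanding $\Ex_0(\psi_\infty-\chi/W_k)^2\ge0$, we obtain
\[
\Ex_0\psi_\infty^2\ge\langle v,(W_kJ)^{-1}v\rangle-C\varepsilon_k .
\]
Finally, the minimum over $v$ of $\langle a-v,P_0(a-v)\rangle+\langle v,(W_kJ)^{-1}v\rangle$ is $\langle a,P_{W_k}a\rangle$.
\end{proof}

\subsection{The bound and its attainment}

\begin{theorem}\label{th:main}
Consider a family of equivariant observers \eqref{eq:obs}, \eqref{eq:gain} with measurements \eqref{eq:meas}. If $\B(\theta)=0$ for all $\theta$ in some neighbourhood of $\theta_0$, then
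\[
\liminf V(a)\ \ge\ \Big\langle a,\Big(P_0^{-1}+\frac\pi4J\Big)^{-1}a\Big\rangle\qquad\text{for every }a\in\gsl .
\]
\end{theorem}

\begin{proof}
We may take $|a|=1$. Let $\lambda$ be small and let all $S_i$ be near $I_2$. By (S1), both $(\lambda,S)$ and $(0,S)$ are realised by scenarios with $\B=0$. Then \eqref{eq:psibias}, \eqref{eq:dw} and \eqref{eq:q} give
\[
\sum_{i=1}^n\frac{\lambda^\top\Lambda_i^{-1}\beta_i(\psi_\infty,S)}{1-\lambda^\top x_i}=0 .
\]
Put $\lambda=t\ell$, where $\ell\in\R^2$ is such that the numbers $\ell^\top x_i$ are distinct. The functions $t/(1-t\ell^\top x_i)$ are linearly independent near $t=0$, because their Taylor coefficients form a Vandermonde matrix. Hence $\ell^\top\Lambda_i^{-1}\beta_i(\psi_\infty,S)=0$ for every $i$. Such vectors $\ell$ are dense, so $\beta_i(\psi_\infty,S)=0$.

By \eqref{eq:betaT}, each $T_{g_i}$ vanishes near $\tau=1$. Lemma~\ref{le:key} therefore applies with $\varepsilon_k=0$ for every $k$. Letting $k\to\infty$ and using Wallis' formula \eqref{eq:W} completes the proof.
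\end{proof}

For the constructions, let $g$ be a scalar profile with $\Ex(rg)\ne0$, and put $\eta(g):=(\Ex(rg))^2/(2\Ex g^2)$. Let $r_i(e_i):=|z|$ when $e_i=[F_i(z,1)]$, and define
\begin{equation}\label{eq:design}
\Delta_m(e):=\sigma\,\frac{\Ex(rg)}{\Ex g^2}\,P_{\eta(g)m/N}\sum_iL_i^*\,g(r_i(e_i))\,\omega_i(e_i).
\end{equation}
We use two kinds of profile. For $g\equiv1$, formula \eqref{eq:design} makes sense on the whole sphere, and we call it the \emph{direction observer}. For $g\in C_c^\infty(0,\infty)$, each summand is extended by zero outside the front hemisphere and is smooth. Both kinds satisfy \eqref{eq:gain}.

\begin{proposition}\label{pr:sharp}
Let $\sigma\to0$ and $N\sigma\to\infty$.
\begin{itemize}
\item[(a)] The family \eqref{eq:design} satisfies $V(a)\to\langle a,P_{\eta(g)}a\rangle$.
\item[(b)] The direction observer has $\B=0$ on $\Theta_*$ and attains equality in Theorem~\ref{th:main}. From $E_0=I$, its root mean square error is $O(\sigma/\sqrt N)$ uniformly on $\Theta_*$.
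\item[(c)] There is a memoryless non-equivariant observer with $\B=0$ on $\Theta_*$ and $V(a)\to\langle a,P_1a\rangle$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) At $\theta_0$ the innovation is odd in $z$, so $s(\theta_0)=0$ and \eqref{eq:var} applies. Write $\eta=\eta(g)$ and $t=m/N$. Then $A_m=\eta P_{\eta t}J$ and $\Cov_0(\Delta_m/\sigma)=\eta P_{\eta t}JP_{\eta t}$. The recursion \eqref{eq:adj} is an Euler scheme for $\dot a(t)=\eta JP_{\eta t}a(t)$, $a(1)=a$, whose solution is $a(t)=P_{\eta t}^{-1}P_\eta a$. Hence
\[
V(a)\to\langle P_\eta a,P_0^{-1}P_\eta a\rangle+\eta\langle P_\eta a,JP_\eta a\rangle=\langle a,P_\eta a\rangle .
\]

(b) We have $\eta(1)=(\Ex r)^2/2=\pi/4$. Proposition~\ref{pr:sign} gives $s(\theta)=0$ on $\Theta_*$, and \eqref{eq:bias} gives the remaining claims.

(c) Extend each $y_i$ from a neighbourhood in $\R^{3\times3}$ of the homographies of $\Theta_*$ to a smooth function with compact support. Let $\mathrm{sat}:\R^2\to\R^2$ be smooth, odd, bounded with bounded derivatives, and equal to the identity near $0$. In \eqref{eq:obs} use
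\[
\Delta_m=P_{m/N}\sum_iL_i^*\Lambda_i\,\mathrm{sat}\big(\tilde y_{i,m}-y_i(\hat H_m)\big).
\]
The argument of $\mathrm{sat}$ is $\sigma\zeta_i+y_i(H)-y_i((I+\sigma Y)H)$. So this innovation is bounded, has mean zero at $Y=0$, and satisfies (P1) and (P2) by direct differentiation. At $\theta_0$ we have $Dh_m(0)=P_{m/N}J+o(1)$ and $Q_m(0)=P_{m/N}JP_{m/N}+o(1)$. The proof of Lemma~\ref{le:dyn} uses only these properties, with $A_m=P_{m/N}J$. The calculation in (a) then applies with $\eta=1$.
\end{proof}

\begin{remark}
The bound concerns innovations that are functions of the current output errors and of time. It does not cover filters whose correction also depends on $\hat H$ or on further states driven by the data. Examples are the filters of \cite{Bouazza23,Bernal23} and the velocity-estimating observers of \cite{Hua16}. Note also that a bias of order $\sigma^2$ dominates the fluctuation $\sigma/\sqrt N$ only when $N\sigma^2$ is large. In the regime $N\sigma^2\to\infty$, the hypothesis of Theorem~\ref{th:main} holds automatically for every family that, from $E_0=I$, keeps its root mean square error of order $\sigma/\sqrt N$ in all scenarios near $\theta_0$.
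\end{remark}

\section{Application to observers subject to occlusion}\label{sec:occ}

The innovation \eqref{eq:hua} handles a lost feature by dropping one term of a sum. Call a family \emph{feature-wise} if
\[
\Delta_m(e)=\sum_{i\text{ visible}}\delta_{i,m}(e_i),\qquad|\delta_{i,m}(e_i)|\le M(\sigma+|e_i-\mathring p_i|).
\]
In this section the covariances are known and equal to $\Sigma_i^0$. Let $\B_\rho$ be the supremum of the second-order bias over all $H$ with $|H-I|\le\rho$, and over the runs in which either all features are visible or one fixed feature is missing. The variance $V$ still refers to the nominal scenario with all features visible.

\begin{theorem}\label{th:stairs}
Let $k\ge0$ be an integer.
\begin{itemize}
\item[(a)] Let $\eta>W_{k+1}$ and fix a gain bound $M$. There are $c,\rho_0>0$ with the following property. Every feature-wise family with $\liminf V(a)\le\langle a,P_\eta a\rangle$ for some $a\neq0$ satisfies $\B_\rho\ge c\rho^{k+1}$ for $0<\rho\le\rho_0$.
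\item[(b)] Let $0<\eta<W_k$. There is a feature-wise family with smooth innovations and a finite gain bound that has efficiency at least $\eta$ and $\B_\rho=O(\rho^{k+1})$ as $\rho\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $|a|=1$ and assume $\B_\rho<\infty$. The function \eqref{eq:psi} splits as $\psi=\sum_i\psi_i(e_i)$. The derivation of \eqref{eq:psibias} used only boundedness and bounded variation of $(a_m)$. With the same sequence $(a_m)$, it therefore applies also to $\psi-\psi_i$ and the run without feature $i$. Subtracting gives
\[
\limsup\sigma^{-1}|\Ex_\theta\psi_i(q_i)|\le C\B_\rho\qquad(|H-I|\le\rho).
\]
By (S2), these scenarios realise all $(w_i,S_i)=(w,I_2/\tau)$ with $|w|\le c\rho$ and $|\tau-1|\le c\rho$. Moreover $\beta_i(\psi_i,S)=\beta_i(\psi,S)$ and $\beta_j(\psi_i,S)=0$ for $j\ne i$, by independence of the features. Apply \eqref{eq:dw} to $\psi_i$, pass to the limit, and maximise over $w$. With \eqref{eq:betaT} this yields
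\[
|T_{g_i}(\tau)|\le C\B_\rho/\rho\qquad(|\tau-1|\le c\rho).
\]
Since $|g_i(r)|\le C(1+r)^2$, the derivative $T_{g_i}^{(k+1)}$ is bounded by $C$ near $1$. The Taylor polynomial of $T_{g_i}$ of degree $k$ is thus at most $C(\B_\rho/\rho+\rho^{k+1})$ on $|\tau-1|\le c\rho$. Rescale this interval to $[-1,1]$ and use the equivalence of norms on polynomials of degree at most $k$. The result is $\varepsilon_{k+1}\le C(\B_\rho\rho^{-k-1}+\rho)$. Lemma~\ref{le:key} now gives
\[
\langle a,(P_{W_{k+1}}-P_\eta)a\rangle\le C\big(\B_\rho\,\rho^{-k-1}+\rho\big).
\]
The operator on the left is positive definite, so the claim follows for small $\rho$.

(b) By Lemma~\ref{le:wallis}, $\eta(f_k)=W_k$. The space $C_c^\infty(0,\infty)$ is dense in $L^2$ of the Rayleigh law. Its intersection with the closed subspace $\{R_0,\dots,R_{k-1}\}^\perp$, which has finite codimension, is therefore dense in that subspace. Choose $g$ in this intersection with $\eta(g)>\eta$ and use \eqref{eq:design}. Proposition~\ref{pr:sharp}(a) gives the efficiency, and \eqref{eq:T} gives $T_g(\tau)=O(|\tau-1|^k)$.

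Each entry of $\delta_{i,m}/\sigma$ has the form $\phi=g(r_i)\,b^\top\omega_i$ with $b$ bounded. By oddness, $\Ex_{0,0,S}\phi=0$. In polar coordinates,
\[
\beta_i(\phi,S)=\frac1{2\pi\sqrt{\det S_i}}\int_{\mathbb S^1}(b^\top\omega)\,T_g(\omega^\top S_i^{-1}\omega)\,\omega\,d\omega=O(|S_i-I_2|^k).
\]
For $|H-I|\le\rho$, both $w_i$ and $S_i-I_2$ are $O(\rho)$. Hence \eqref{eq:dw} gives $s(\theta)=O(\sigma\rho^{k+1}+\sigma^2)$ for every set of visible features, and \eqref{eq:bias} completes the proof.
\end{proof}

\begin{remark}
The innovation \eqref{eq:hua} has $\B_\rho\ge c>0$ for all small $\rho$. Indeed, if $\vartheta_i$ is the angle between $q_i$ and $\mathring p_i$ at $\theta_0$, its $i$th term satisfies
\[
\mathring p_i^\top\,\Ex\,\delta_i(q_i)\,\mathring p_i=-k_i\,\Ex(\sin^2\vartheta_i\cos\vartheta_i),
\]
which is of exact order $\sigma^2$. By \eqref{eq:bias}, the runs with and without feature $i$ cannot both have zero second-order bias.
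\end{remark}

\section{Conclusions}\label{sec:concl}

At small pixel noise, a memoryless homography observer of bounded gain cannot be equivariant, free of second-order bias near a nominal scenario, and fully efficient at once. With the first two properties the best efficiency is exactly $\pi/4$, and it is reached by keeping only the directions of the residuals. For feature-wise observers subject to occlusion, the partial products of Wallis' formula mark the efficiencies at which the order of the unavoidable bias changes. We have not determined that order at the threshold values themselves, nor how much of the loss an equivariant observer with additional internal states can recover.

\end{document}
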